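# Uniqueness in Blind Signal Separation of Rational Functions by Counting Zeros and Poles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the uniqueness theorem of Debals, Van Barel and De Lathauwer for the blind separation of rational functions. The sources are nonconstant, have total degree $L$ and share no pole, infinity included. The columns of the mixing matrix are nonzero and pairwise non-proportional, but may be linearly dependent. Then $2L$ samples determine the decomposition among those with the same number of terms and total degree at most $L$, up to permutation, scaling and constant offsets that cancel in the mixture. The proof consists of one count of zeros and one count of poles, and uses neither Löwner matrices nor tensors. The published statement also admits $2L-1$ samples, for which it is false in general. For two or more sources with largest degree $L_1$, it is shown that $L+\max(L_1,L-L_1)+1$ samples suffice and that one sample fewer can fail. This decides for which degrees the published bound is valid.**

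***Index Terms*—Blind signal separation (BSS), poles, rational functions, underdetermined mixtures, uniqueness.**

## I. Introduction

Blind signal separation (BSS) asks for a set of source signals when only linear mixtures of them are observed. The answer can be unique only under a model for the sources. Statistical independence is the classical choice [1], and exponential polynomials give a deterministic alternative [2].

Rational sources were studied by Debals, Van Barel and De Lathauwer [3]. Their main result [3, Theorem 4] states that sources with distinct poles, at most one of which has a polynomial term, can be separated uniquely, even when they outnumber the observed signals. The proof maps the data to a tensor of Löwner matrices, factorizes these matrices and invokes a uniqueness theorem for block term decompositions [4].

Later work has gone in several directions. The tensor conditions were relaxed in [5]. Generic uniqueness for mixing matrices of full column rank was obtained by algebraic geometry in [6]. Sums of exponentials with common poles were treated through sparse component analysis in [7]. Closest to this paper is the result of Hautecoeur, De Lathauwer, Gillis and Glineur [8, Theorem 1], which is proved by counting zeros and poles. It requires a mixing matrix of full column rank and sources with the same numerator and denominator degrees. To our knowledge, the tensor argument is the only earlier proof that covers the whole setting of [3].

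This paper gives a counting proof for that whole setting. The idea is to compare two decompositions through their mixtures instead of their sources. The samples force the two mixtures to be the same rational function, and each pole of that function reveals a mixing vector.

One correction is needed. With $N$ samples and total source degree $L$, the bound printed in [3] is $\lfloor (N+1)/2\rfloor\ge L$, that is, $N\ge 2L-1$. The proof in [3] uses $I\times J$ matrices with $I+J=N$ and $I,J\ge L$, and therefore needs $N\ge 2L$. We prove the theorem for $N\ge2L$. For $N=2L-1$ we prove it for every list of degrees for which it is true, and give counterexamples for the others.

The problem is stated in Section II and the theorem is proved in Section III. Section IV determines the number of samples that is needed. Section V compares the proof with earlier arguments.

### A. Notation and Basic Facts

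Vectors and matrices are written in bold, $\mathbb K$ stands for $\mathbb R$ or $\mathbb C$, and $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$. For a rational function $f$ and a point $p\in\overline{\mathbb C}$, let $d_p(f)$ be the order of the pole of $f$ at $p$, with $d_p(f)=0$ if there is none. If $f=a/b$ in lowest terms, then $d_\infty(f)=\max(\deg a-\deg b,0)$, so that

$$\deg f=\max(\deg a,\deg b)=\sum_{p\in\overline{\mathbb C}}d_p(f).$$

Hence the functions without poles in $\overline{\mathbb C}$ are the constants, to which we assign degree $0$. Two more facts will be used.

- **(F1)** The pole order of a linear combination at $p$ is at most the largest pole order of its terms at $p$. Its degree is therefore at most the sum of their degrees.
- **(F2)** If $f$ vanishes at more than $\deg f$ points of $\mathbb C$, then $f=0$, because its numerator has too many zeros.

## II. Blind Separation of Rational Functions

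### A. The Data Model

Let $s_1,\ldots,s_R$ be rational functions with coefficients in $\mathbb K$. They are sampled in distinct points $t_1,\ldots,t_N\in\mathbb K$, none of which is a pole. The observed matrix is

$$\mathbf X=\mathbf M\mathbf S,\qquad \mathbf M=[\mathbf m_1\ \cdots\ \mathbf m_R]\in\mathbb K^{K\times R},\qquad (\mathbf S)_{r,n}=s_r(t_n).\tag{1}$$

We write $L_r=\deg s_r$ and $L=\sum_r L_r$, and make the following assumptions.

- **(A1)** The columns of $\mathbf M$ are nonzero, and no two are proportional.
- **(A2)** The sources are nonconstant, and no two have a common pole in $\overline{\mathbb C}$.

These are the assumptions of [3, Theorem 4]. A polynomial term of degree $W\ge1$ is a pole of order $W$ at infinity, so (A2) says that the finite poles of different sources are distinct and that at most one source has such a term. Poles may have any multiplicity. Constant sources are tacitly excluded in [3] as well, since their Löwner matrices vanish.

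### B. Essential Uniqueness

**Definition 1.** *Decomposition (1) is essentially unique if the following holds. Let $\mathbf X=\hat{\mathbf M}\hat{\mathbf S}$, where $\hat{\mathbf M}\in\mathbb K^{K\times R}$ and the rows of $\hat{\mathbf S}$ contain the samples of rational functions $\hat s_1,\ldots,\hat s_R$ with $\sum_j\deg\hat s_j\le L$. Then, after permuting the terms and scaling each column of $\hat{\mathbf M}$ against the corresponding row of $\hat{\mathbf S}$,*

$$\hat{\mathbf M}=\mathbf M,\qquad \hat{\mathbf S}=\mathbf S+\mathbf c\,[1\ \cdots\ 1],\qquad \mathbf M\mathbf c=\mathbf 0$$

*for some $\mathbf c\in\mathbb K^R$.*

The second decomposition need not satisfy (A1) or (A2), and its individual degrees are free. The offset $\mathbf c$ is unavoidable, since adding it changes neither $\mathbf X$ nor the poles. This indeterminacy is also noted in [3, Section II-D]. It disappears when $\mathbf M$ has full column rank.

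## III. Uniqueness

**Theorem 1.** *If (A1) and (A2) hold and $N\ge 2L$, then the decomposition $\mathbf X=\mathbf M\mathbf S$ is essentially unique.*

*Proof.* If $R=1$, then $\mathbf X\neq\mathbf 0$ by (F2), and the factors of a rank-1 matrix are unique up to scaling. Let $R\ge2$ and take a second decomposition as in Definition 1. The two mixtures

$$\mathbf x(t)=\sum_{r=1}^R\mathbf m_r s_r(t),\qquad \hat{\mathbf x}(t)=\sum_{j=1}^R\hat{\mathbf m}_j\hat s_j(t)$$

agree in the $N$ sample points.

*Step 1: the mixtures are identical.* If $\mathbf u^{\mathrm T}\mathbf m_r=0$, then $s_r$ drops out of $\mathbf u^{\mathrm T}(\mathbf x-\hat{\mathbf x})$, and (F1) gives

$$\deg \mathbf u^{\mathrm T}(\mathbf x-\hat{\mathbf x})\le 2L-L_r<N.\tag{2}$$

By (F2), this function is zero. As this holds for every such $\mathbf u$, all values of $\mathbf x-\hat{\mathbf x}$ are multiples of $\mathbf m_r$. They are thus multiples of both $\mathbf m_1$ and $\mathbf m_2$, and (A1) gives $\mathbf x=\hat{\mathbf x}$.

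*Step 2: the poles identify the terms.* Let $P\subset\overline{\mathbb C}$ be the set of all poles of the sources. Each $p\in P$ is a pole of exactly one $s_r$. Some entry of $\mathbf x=\hat{\mathbf x}$ then has a pole of order $d_p(s_r)$ at $p$, so $d_p(s_r)\le\max_j d_p(\hat s_j)$. Summing over $P$ gives

$$L\le\sum_{p\in P}\max_j d_p(\hat s_j)\le\sum_j\deg\hat s_j\le L.$$

Equality holds throughout. Hence the $\hat s_j$ have no poles outside $P$, and each $p\in P$ is a pole of exactly one of them, say $\hat s_{j(p)}$. If $p$ is a pole of $s_r$, the identity $\mathbf x=\hat{\mathbf x}$ now shows that

$$\mathbf m_r s_r-\hat{\mathbf m}_{j(p)}\hat s_{j(p)}\quad\text{has no pole at }p.\tag{3}$$

Comparing leading coefficients at $p$, we find that $\hat{\mathbf m}_{j(p)}$ is a nonzero multiple of $\mathbf m_r$.

Every source has a pole, so each of the $R$ distinct directions $\mathbf m_r$ occurs among the $R$ columns of $\hat{\mathbf M}$. After permuting and scaling, $\hat{\mathbf M}=\mathbf M$, and $j(p)=r$ for every pole $p$ of $s_r$. Thus $\hat s_r$ and $s_r$ have the same poles, and by (3) their difference has none. It is a constant $c_r$, and $\mathbf M\mathbf c=\hat{\mathbf x}-\mathbf x=\mathbf 0$. □

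Simple poles, multiple poles and polynomial terms are handled at once, and the rank of $\mathbf M$ plays no role. The number of samples does not enter Step 2, which will be reused below.

## IV. The Number of Samples

Subsection IV-A shows that Theorem 1 does not extend to $N=2L-1$ in general. The exact bound is derived in Subsection IV-B and applied to that case in Subsection IV-C.

### A. A Counterexample

Sample $s_1(t)=t$ and $s_2(t)=6/t$ in $t=1,2,3$, and let $\mathbf M$ be the identity matrix. Then

$$\mathbf X=\begin{bmatrix}1&2&3\\6&3&2\end{bmatrix}=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}-5&-1&1\\6&3&2\end{bmatrix}.$$

The rows of the last matrix are the samples of $7-24/(t+1)$ and $6/t$. Both decompositions satisfy (A1) and (A2) with $L_1=L_2=1$, and $\lfloor(N+1)/2\rfloor=2=L$. Their mixing matrices do not agree up to permutation and scaling.

### B. The Exact Bound

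**Theorem 2.** *Let $R\ge2$, let $L_1\ge\cdots\ge L_R\ge1$, and put $N_0=L+\max(L_1,L-L_1)$.*

1. *If (A1) and (A2) hold and $N>N_0$, then $\mathbf X=\mathbf M\mathbf S$ is essentially unique.*
2. *For any $K\ge2$ and any $N\le N_0$ distinct sample points, there are two decompositions of one matrix $\mathbf X$, both with degrees $L_1,\ldots,L_R$ and both satisfying (A1) and (A2), whose mixing matrices do not agree up to permutation and scaling.*

*Proof.* 1) By Step 2 above, it is enough to show that $\mathbf x=\hat{\mathbf x}$. Let $p$ be a pole of $s_r$ with $r\ge2$, and choose $\mathbf u$ with $\mathbf u^{\mathrm T}\mathbf m_1=0$ and $\mathbf u^{\mathrm T}\mathbf m_r=1$. Since $N>2L-L_1$, the count (2), applied to $\mathbf m_1$, gives $\mathbf u^{\mathrm T}\mathbf x=\mathbf u^{\mathrm T}\hat{\mathbf x}$. Hence $d_p(s_r)\le\max_j d_p(\hat s_j)$. By (F1), every entry $e$ of $\mathbf x-\hat{\mathbf x}$ therefore satisfies

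$$d_p(e)\le d_p(s_1)+\sum_j d_p(\hat s_j)\qquad\text{for all }p\in\overline{\mathbb C}.$$

Summing over $p$ gives $\deg e\le L_1+L<N$, so $e=0$ by (F2).

2) An example remains valid when sample points are deleted or zero rows are appended to the mixing matrices. We may thus take $K=2$ and $N=N_0$, which is either $L+L_1$ or $2L-L_1$. Put $w(t)=\prod_{n}(t-t_n)$. In both cases we construct mixtures whose difference vanishes at the zeros of $w$.

*Case $N=L+L_1$.* Let $q$ be monic of degree $N$, with distinct real zeros that are not sample points. Then $w/q$ is a constant plus $L+L_1$ partial fractions with simple poles and nonzero residues. Group these as

$$w/q=s_1+\cdots+s_R-\hat s_1,\qquad \deg s_r=L_r,\quad\deg\hat s_1=L_1.$$

Take $\mathbf m_1=\hat{\mathbf m}_1=[0,1]^{\mathrm T}$. For $r\ge2$, take $\mathbf m_r=[1,2r]^{\mathrm T}$, $\hat{\mathbf m}_r=\mathbf m_r-\mathbf m_1$ and $\hat s_r=s_r$. Then $\mathbf x-\hat{\mathbf x}=\mathbf m_1w/q$.

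*Case $N=2L-L_1$.* Let $g(t)=(t-1)\cdots(t-L_1)$. For every real $\alpha$ close enough to $0$, the equation $g(t)=\alpha$ has $L_1$ distinct real solutions. Choose $2R$ distinct such numbers $\alpha_1,\ldots,\alpha_R,\beta_1,\ldots,\beta_R$, different from all $g(t_n)$. For each $r$, select $L_r$ solutions of $g(t)=\alpha_r$ and $L_r$ solutions of $g(t)=\beta_r$. Let $q$ be the monic polynomial with these $2L$ zeros.

The function $(w/q)[1,g]^{\mathrm T}$ is finite at infinity, because $\deg(wg)=2L$. At each zero $p$ of $q$ it has a simple pole whose residue is a nonzero multiple of $[1,g(p)]^{\mathrm T}$. With $\mathbf m_r=[1,\alpha_r]^{\mathrm T}$ and $\hat{\mathbf m}_r=[1,\beta_r]^{\mathrm T}$, its partial fraction expansion reads

$$\frac wq\begin{bmatrix}1\\g\end{bmatrix}=\mathbf v+\sum_r\mathbf m_rs_r-\sum_r\hat{\mathbf m}_r\hat s_r,\qquad\deg s_r=\deg\hat s_r=L_r.$$

The constant vector $\mathbf v$ can be absorbed in $s_1$ and $s_2$, since $\mathbf m_1$ and $\mathbf m_2$ span $\mathbb K^2$.

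In both cases, the two decompositions satisfy (A1) and (A2), and $\hat{\mathbf m}_2$ is not proportional to any column of $\mathbf M$. □

Theorem 2 is a worst-case statement. Particular or generic mixtures may be identifiable from fewer samples; see [6] for generic results.

### C. The Case $N=2L-1$

**Corollary 1.** *Let $R\ge2$, $K\ge2$ and $N=2L-1$, and fix degrees $L_1\ge\cdots\ge L_R\ge1$. Essential uniqueness holds for all decompositions with these degrees that satisfy (A1) and (A2) if and only if $L_1\ge2$ and $L-L_1\ge2$.*

*Proof.* Apply Theorem 2, noting that $N_0=2L-\min(L_1,L-L_1)$. □

For $R\ge2$, the printed bound thus fails in exactly two situations: all sources have degree one, or there are two sources and one of them has degree one. For $R=1$, uniqueness only requires $\mathbf X\ne\mathbf 0$. With $N=2L-1$, this follows from (F2) unless $N=L=1$, where the single sample may vanish. Together with Theorem 1, this settles every case of [3, Theorem 4].

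## V. Connection With Earlier Proofs

### A. Löwner-Based Tensorization

The proof in [3] has four ingredients:

1. a factorization of the Löwner matrix, derived for simple poles, multiple poles and polynomials;
2. the full column rank of the concatenated confluent Cauchy–Vandermonde factors;
3. the uniqueness theorem for decompositions in rank-$(L_r,L_r,1)$ terms [4, Theorem 4.1], which rests on a generalized eigenvalue decomposition;
4. the recovery of the sources from their Löwner matrices.

None of these is used in Section III, where (F1) and (F2) take their place. The tensor route retains its own merits. It yields an algorithm, and it shows that the Löwner tensor has a unique decomposition even among unstructured block terms. We make no claim about that tensor. Our statements concern the factorization of $\mathbf X$, as does [3, Theorem 4].

### B. Counting Arguments

Counting the zeros of a difference is the classical way to prove that a rational interpolant is unique; see [9] for the interpolation problem. Its use in BSS, followed by a count of poles, appears in [8]. There, full rank makes each competing source a linear combination of the true ones, and the counts show that this combination has a single term. The argument also allows some shared poles, which (A2) does not. Its first step is unavailable when the columns of $\mathbf M$ are dependent.

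Two observations remove this restriction. First, the mixtures can be compared directly. A plain degree count would need $2L+1$ samples, and annihilating one mixing vector at a time saves the extra sample. Such projections are familiar from tensor uniqueness proofs in the tradition of Kruskal [10]. Second, the true poles use up all of the degree available to a competitor, which leaves it no room to share or cancel poles. A related view, in which the poles are found first and then assigned to sources, underlies [7].

## VI. Conclusion

The uniqueness theorem for blind separation of nonconstant rational sources without common poles, mixed by nonzero and pairwise non-proportional vectors, has been proved by two elementary counts. The proof covers underdetermined mixtures, multiple poles and a polynomial term, and requires $2L$ samples. For two or more sources, a refinement of the first count gives the exact worst-case number of samples, $L+\max(L_1,L-L_1)+1$, and shows for which degrees the published bound of $2L-1$ is valid.

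## References

[1] P. Comon and C. Jutten, *Handbook of Blind Source Separation: Independent Component Analysis and Applications*. Academic Press, 2010.

[2] L. De Lathauwer, "Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 4, pp. 1451–1474, 2011.

[3] O. Debals, M. Van Barel, and L. De Lathauwer, "Löwner-based blind signal separation of rational functions with applications," *IEEE Trans. Signal Process.*, vol. 64, no. 8, pp. 1909–1918, 2016.

[4] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms — Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.

[5] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423, 2018.

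[6] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

[7] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, "$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind separation of sums of exponentials," *SIAM J. Matrix Anal. Appl.*, vol. 43, no. 2, 2022.

[8] C. Hautecoeur, L. De Lathauwer, N. Gillis, and F. Glineur, "Least-squares methods for nonnegative matrix factorization over rational functions," arXiv:2209.12579, 2022.

[9] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA J. Math. Control Inform.*, vol. 3, no. 2–3, pp. 61–88, 1986.

[10] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.
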